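# Sharp Sparsity Bounds for the Connectivity Optimization of Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The connectivity of a Markov chain on a graph is often measured by a weighted sum of its Mean First Passage Times (MFPTs). We ask how many edges a chain must use to minimize such a sum. For directed graphs with $N$ nodes and $m\le N$ edges that may fail, the worst-case answer is $\Theta(N^{3/2}+mN)$. Without failures, an optimal chain can be chosen so that no two nodes have two common successors, and no other local pattern can be excluded. The order $N^{3/2}$ is already needed for the Kemeny constant with a prescribed stationary distribution. With failures, we round any chain to one with at most $2N^{3/2}+mN$ edges. For every failure pattern at once, the rounding preserves the stationary distribution exactly and all MFPTs in expectation. It requires no knowledge of the weights or of the failure probabilities.

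**Index Terms.** Markov processes, mean first passage times, Kemeny constant, sparsity, edge failures, Zarankiewicz problem.

## I. Introduction

Random walks on graphs serve as policies for patrolling, searching and routing. When the transition probabilities can be designed, a common aim is to make the mean first passage times (MFPTs) small. Franssen, Zocca and Heidergott [1] formulate this problem for an arbitrary weighted sum of MFPTs, which includes the Kemeny constant used in robotic surveillance [2] and the effective graph resistance [3]. They drop the usual reversibility assumption, and they allow edges to fail at random, in which case the walker renormalizes its remaining transition probabilities.

The solutions in [1] differ greatly in the number of edges they use. With unit weights on the complete graph, the best reversible chain uses all $N(N-1)$ edges, while the best unrestricted chain is a Hamiltonian cycle. The surveillance policy computed numerically in [1] is also close to a cycle. This raises the question studied here: *how many edges does an optimally connected chain need, and how does the answer change when edges can fail?*

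Answers are known in special cases. Hamiltonian cycles, when they exist, are optimal for uniform weights [4], [5]. Borkar and Miclo [5] show, in continuous time, that a non-uniform stationary distribution can force the optimal walker to randomize. The closest results are those of Kirkland [6], [7]. If the stationary distribution is free and transient nodes are allowed, the Kemeny constant is minimized by a chain with one edge per node, and a similar statement holds when some entries are specified in advance. For general weights, for a prescribed stationary distribution, or under failures, we know of no earlier subquadratic upper bound or superlinear lower bound. Eulerian sparsification [8], now available with $O(N/\varepsilon^2)$ edges [9], gives spectral approximations of a single chain, but it does not preserve optimality.

The main contributions are as follows:

- Without failures, for any weights and any prescribed stationary distribution, it suffices to consider chains in which no two nodes have two common successors. Such chains have at most $(1+o(1))N^{3/2}$ edges (Theorem III.1).
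- This order is attained, even in the surveillance problem of minimizing the Kemeny constant with a prescribed stationary distribution (Theorem III.2). A linear objective under the same constraints would have a minimizer with at most $2N-1$ edges.
- With $m$ risky edges, every chain can be rounded to $2N^{3/2}+mN$ edges without bias in any MFPT under any failure pattern (Theorem IV.1).
- The term $mN$ is also needed, so the worst case is $\Theta(N^{3/2}+mN)$ (Theorem IV.2). Up to $\sqrt N$ risky edges leave the order unchanged. Beyond that, each can cost about $N$ further edges.

Some ingredients have precedents. Following a rank-one perturbation until an entry vanishes is used, within a single row, in [6]. Random updates that preserve the inverse of an undirected Laplacian in expectation appear in [10], [11]. Fast Fourier transforms are known to give small linear circuits for dense matrices without rectangles, see [12].

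Section II fixes notation and proves a perturbation lemma. Section III treats fixed graphs and Section IV random graphs. Section V lists open questions, and the longer proofs are in the Appendix.

## II. Notation and preliminaries

Let $\mathscr G=(V,E)$ be a strongly connected simple directed graph with $N$ nodes, and let $\mathcal P$ be the set of stochastic matrices supported on $E$. We write $\bar 1$ for a vector of ones, $e_i$ for a unit vector, and $\|A\|_0$ for the number of nonzero entries of a matrix $A$. We also set $\langle A,B\rangle=\sum_{i,j}A_{ij}B_{ij}$.

For irreducible $P$, let $\pi(P)$ be its stationary distribution, a row vector. Let $M(P)$ be its MFPT matrix, with $M_{jj}=1/\pi_j$. For weights $C\ge0$, the connectivity metric of [1] is
$$S(P,C)=\langle C,M(P)\rangle .$$
If $\pi(P)=\hat\pi$, the weights $C^{\hat\pi}_{ij}=\hat\pi_i\hat\pi_j$ give the Kemeny constant.

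A set $\tilde E\subset E$ of $m$ edges is *risky*. The other edges are *safe* and form a strongly connected graph. A random set $\mathcal E\subseteq\tilde E$, with arbitrary law, remains accessible. The matrix $Q(P,\mathcal E)$ is obtained by deleting the entries of $P$ on $\tilde E\setminus\mathcal E$ and renormalizing the rows.

A realization $\mathcal E$ is *regular* for $P$ if $Q(P,\mathcal E)$ is defined and irreducible. We call $P$ *admissible* if all realizations of positive probability are regular, which implies that $P$ is irreducible. With $J(P)=\mathbb E_{\mathcal E}[S(Q(P,\mathcal E),C)]$, the two problems of [1] are
$$\inf\{J(P): P\in\mathcal P\text{ admissible}\},\tag{1}$$
$$\inf\{J(P): P\in\mathcal P\text{ admissible},\ \pi(P)=\hat\pi\},\tag{2}$$
where (2) is assumed feasible. The *edge requirement* of an instance is the least $b$ such that adding the constraint $\|P\|_0\le b$ does not change the infimum.

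**Remark II.1.** If $P_k\to P$ and $j$ cannot be reached from $i$ under $P$, then $M_{ij}(P_k)\to\infty$. So for $m=0$ and $C>0$, the sublevel sets of $S(\cdot,C)$ are compact sets of irreducible matrices. Minimizers then exist, and the edge requirement is the least number of edges used by a minimizer.

Both upper bounds rest on directions along which the whole MFPT matrix moves on a straight line.

**Lemma II.1.** *Let $Q$ be irreducible and stochastic, and let $\Gamma\ne0$ satisfy $\Gamma\bar1=0$ and $\Gamma^2=\gamma\Gamma$ for some $\gamma\in\mathbb R$. Suppose $Q_t=Q+t(I-Q)\Gamma$ is nonnegative. Then $Q_t$ is stochastic and leaves $\pi(Q)$ invariant. It is irreducible if and only if $\gamma t\ne1$, and in that case*
$$M(Q_t)=M(Q)+\frac{t}{1-\gamma t}\,M',\tag{3}$$
*where $M'$ does not depend on $t$.*

*Proof.* The first claims follow from $I-Q_t=(I-Q)(I-t\Gamma)$. Since $Q_t$ has a positive invariant vector, it is irreducible exactly when the kernel of $I-Q_t$ consists of the constants.

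If $\gamma t=1$, this kernel contains the range of $\Gamma$. That range contains a nonconstant vector, because $\Gamma^2\neq0$ and $\Gamma\bar 1=0$. If $\gamma t\ne1$, then $I-t\Gamma$ has inverse $I+\frac{t}{1-\gamma t}\Gamma$, so $Q_t$ is irreducible.

Let $M^\circ$ be $M(Q)$ with its diagonal set to zero. By first-step analysis, $M^\circ$ is the unique matrix with zero diagonal such that
$$(I-Q)M^\circ=\bar1\bar1^\top-\operatorname{diag}(\pi)^{-1}.$$
Put $M'_{ij}=(\Gamma M^\circ)_{ij}-(\Gamma M^\circ)_{jj}$. Then $M^\circ+\frac{t}{1-\gamma t}M'$ has zero diagonal and solves the same equation with $Q_t$ in place of $Q$. ∎

## III. Sparsity of optimal chains on fixed graphs

Throughout this section $m=0$.

### A. Removing rectangles

A *rectangle* of $P$ consists of rows $i\ne k$ and columns $j\ne l$ with $P_{ij},P_{il},P_{kj},P_{kl}>0$.

**Theorem III.1.** *For every irreducible $P\in\mathcal P$ and every $C\ge0$, there is an irreducible $P'\in\mathcal P$ without rectangles such that $\pi(P')=\pi(P)$ and $S(P',C)\le S(P,C)$. Hence the edge requirements of (1) and (2) are at most $\frac N2(1+\sqrt{4N-3})$.*

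*Proof.* Given a rectangle, let $u=e_i/\pi_i-e_k/\pi_k$. As $\pi u=0$, we can write $u=(I-P)g$. Apply Lemma II.1 with $\Gamma=g(e_j-e_l)^\top$ and $\gamma=g_j-g_l$. The matrix
$$P_t=P+t\,u(e_j-e_l)^\top$$
is nonnegative on an interval $[t_-,t_+]$ with $t_-<0<t_+$. Its support shrinks at both endpoints. In the interior the support is that of $P$, so $P_t$ is irreducible and $\gamma t<1$ there.

By (3), $S(P_t,C)$ is monotone on $(t_-,t_+)$. If it is constant, choose an endpoint with $\gamma t\ne1$. Otherwise choose the endpoint toward which it decreases. There too $\gamma t\ne1$, since otherwise $S$ would tend to $-\infty$. In both cases we obtain an irreducible chain with fewer edges, the same stationary distribution and no larger objective. Repeat until no rectangle is left.

Without rectangles, the out-degrees satisfy $\sum_i\binom{d_i}2\le\binom N2$. Convexity gives the stated count, which is Reiman's bound [13] for the Zarankiewicz problem. ∎

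### B. A matching lower bound

**Theorem III.2.** *There is a constant $c>0$ such that, for every sufficiently large $N$, some graph on $N$ nodes has the following two properties.*

1. *For some $\hat\pi$, every minimizer of (2) with $C=C^{\hat\pi}$ uses at least $cN^{3/2}$ edges.*
2. *For some symmetric $C>0$, every minimizer of (1) uses at least $cN^{3/2}$ edges.*

*Proof.* See Appendix D. ∎

The proof uses three lemmas about an auxiliary problem. Let $H$ be a directed graph, with loops allowed, whose $n$ vertices we call *sites*. Let $\mathcal B(H)$ be the set of doubly stochastic matrices supported on $H$, assumed nonempty. An undirected graph is regarded as having both directions of each edge. For a real matrix $\Phi$ with absolute row sums below one, put
$$T_\Phi(X)=X(I-\Phi X)^{-1},\qquad Y_\epsilon(X)=T_{\epsilon I}(X).$$

A continuous function on $\mathcal B(H)$ *forces* an edge set $E_0$ if all its minimizers are positive on $E_0$. The matrices that vanish somewhere on $E_0$ form a compact set. Forcing is therefore preserved by sufficiently small uniform perturbations of the function.

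The first lemma gives an objective that rewards spreading over all edges.

**Lemma III.1.** *Let $K$ be a $d$-regular bipartite graph without $4$-cycles, with adjacency matrix $A$. As $\epsilon\downarrow0$, all minimizers over $\mathcal B(K)$ of*
$$f^K_\epsilon(X)=\big\langle (2-2/d)\,\epsilon I-A,\ Y_\epsilon(X)\big\rangle$$
*converge to $A/d$.*

*Proof.* See Appendix A. ∎

The second shows that the Kemeny constant can imitate such objectives, including their negative coefficients.

**Lemma III.2.** *There is an absolute constant $c_0$ with the following property. Let $\Phi,W$ be real $n\times n$ matrices with $\sum_{i,j}|\Phi_{ij}|\le 1/(20n)$, and suppose $\langle W,T_\Phi(X)\rangle$ forces $E_0$. Then for every*
$$N\ge c_0\,(n+\|\Phi\|_0+\|W\|_0)$$
*there are a graph on $N$ nodes, including distinct nodes $a_i,b_i$ for all sites $i$, a distribution $\hat\pi$, and a symmetric $C>0$ with the following property. Every minimizer of (2) with weights $C^{\hat\pi}$, and every minimizer of (1) with weights $C$, has $P_{a_ib_j}>0$ for all $(i,j)\in E_0$.*

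*Proof.* See Appendix B. ∎

These two lemmas alone give nothing superlinear, because each nonzero entry of $A$ costs a node. The remedy is to compute a large adjacency matrix from many copies of a small one. All the copies can then be forced by one shared set of weights.

**Lemma III.3.** *Let $p$ be a power of $2$ and $q=p^2$. There are bipartite graphs $K_1,K_2$ without $4$-cycles, where $K_1$ is $p$-regular on $4q$ vertices and $K_2$ is $q$-regular on $2q^2$ vertices, whose adjacency matrices satisfy*
$$A_2=\Lambda_0L_1\Lambda_1\cdots L_k\Lambda_k .\tag{4}$$
*Here $k=O(1)$, all factors have dimensions $O(q^2)$, and $\|\Lambda_t\|_0=O(q^2)$. Each $L_t$ is block diagonal, with every block equal to $A_1/p$ or to the $1\times1$ matrix $(1)$.*

*Proof.* See Appendix C. ∎

### C. Rectangles are the only avoidable pattern

**Proposition III.1.** *Let $B$ be a zero-one matrix without rectangles. There is an instance of (2) with $C=C^{\hat\pi}$ in which every minimizer has a submatrix that is positive wherever $B$ is.*

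*Proof.* View $B$ as a bipartite graph of maximum degree $d\ge1$. By Lemmas III.1 and III.2, it suffices to embed it in a regular bipartite graph without $4$-cycles.

Give each vertex $v$ exactly $d-\deg v$ slots. Take a bipartite graph $K'$ without $4$-cycles that is a union of disjoint perfect matchings, one for each slot. A subgraph of $K_2$ with $q$ large will do. Place a copy of $B$ at each vertex of $K'$. For each edge of $K'$ belonging to a slot of $v$, join the two corresponding copies of $v$.

The result is $d$-regular and bipartite. Each of its cycles either lies in one copy of $B$ or projects to a closed trail of $K'$, so it has length at least six. ∎

## IV. An extension to random graphs

### A. Unbiased rounding

Under failures, one perturbation must serve up to $2^m$ different chains. We achieve this with matrices $\Gamma$ whose columns take equal values at the two ends of every risky edge.

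**Theorem IV.1.** *For every irreducible $P\in\mathcal P$ there is a random $P'\in\mathcal P$, with finitely many possible values and $\mathbb E[P']=P$, such that always*
$$\|P'\|_0\le 2N^{3/2}+mN .$$
*Every realization $\mathcal E$ that is regular for $P$ is regular for $P'$, and*
$$\pi(Q(P',\mathcal E))=\pi(Q(P,\mathcal E)),\qquad \mathbb E_{P'}\big[M(Q(P',\mathcal E))\big]=M(Q(P,\mathcal E)).$$
*The law of $P'$ depends only on $P$ and $\tilde E$.*

*Proof.* Call a safe edge *active* if $P$ is positive on it, and let $d_j$ be the number of active edges entering $j$. Let $U$ be a set of $r=\lceil\sqrt N\rceil$ nodes with the largest values $d_j$. We show that an edge can be removed whenever
$$\sum_{j\in U}d_j>N+(r-1)(r+m).\tag{5}$$

Consider the space
$$\mathcal L=\{g\in\mathbb R^V:\ g_j=0\text{ for }j\in U,\ \ g_k=g_l\text{ for }(k,l)\in\tilde E\}.$$
Its dimension $w$ is at least $N-r-m$. For $j\in U$, let $\mathcal L_j$ consist of those $g\in\mathcal L$ for which $((I-P)g)_i=0$ whenever $(i,j)$ is not an active edge. Then $\dim\mathcal L_j\ge w-N+d_j$, and (5) gives $\sum_{j\in U}\dim\mathcal L_j>w$. So there are $g^j\in\mathcal L_j$, not all zero, with $\sum_jg^j=0$. Put
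$$\Gamma=\sum_{j\in U}g^je_j^\top,\qquad \Delta=(I-P)\Gamma .$$
Then $\Gamma\bar1=0$, and $\Gamma^2=0$ because each $g^j$ vanishes on $U$. The matrix $\Delta$ has zero row sums and is supported on active edges. It is nonzero, since $\mathcal L$ contains no nonzero constant vector.

Fix a regular realization $\mathcal E$. Let $R$ hold the entries of $P$ on the failed edges, and put $D=I-\operatorname{diag}(R\bar1)$. Then $Q=Q(P,\mathcal E)=D^{-1}(P-R)$, and
$$I-Q=D^{-1}\big(I-P-(\operatorname{diag}(R\bar1)-R)\big).$$
The matrix $\operatorname{diag}(R\bar1)-R$ annihilates $\mathcal L$, so $(I-Q)\Gamma=D^{-1}\Delta$. Replacing $P$ by $P+t\Delta$ changes neither $R$ nor $D$. Hence
$$Q(P+t\Delta,\mathcal E)=Q+t(I-Q)\Gamma .$$
By Lemma II.1 with $\gamma=0$, this chain is irreducible, has stationary distribution $\pi(Q)$, and has an MFPT matrix that is affine in $t$. This holds for all regular realizations with the same $\Delta$, including $\mathcal E=\tilde E$, for which $Q=P$.

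The matrix $P+t\Delta$ is nonnegative on an interval $[t_-,t_+]$ with $t_-<0<t_+$. Choose an endpoint at random so that $\mathbb E[t]=0$. This removes an edge and preserves all the stated quantities. Repeat until (5) fails. The number of edges is then at most
$$\frac Nr\big(N+(r-1)(r+m)\big)+m\le 2N^{3/2}+mN .\qquad∎$$

The rounding takes at most $|E|$ steps, each of which solves a linear system. It can be applied to the output of any optimizer, including the algorithm of [1], whose iterates use every edge. If $J$ can be evaluated, choosing the better endpoint at each step gives $J(P')\le J(P)$ deterministically.

### B. The price of a risky edge

**Proposition IV.1.** *Let $m\ge1$ and $N\ge2m+2$. There is a graph with $N$ nodes and $m$ risky edges, failing independently with probability $1/2$, for which the edge requirement is at least $m(N-2m-1)$. This holds both for (1) with a suitable symmetric $C$ and for (2) with a suitable $\hat\pi$ and $C=C^{\hat\pi}$.*

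*Proof.* See Appendix E. ∎

We can now answer the question of Section I.

**Theorem IV.2.** *Let $\sigma(N,m)$ be the largest edge requirement of an instance with $N$ nodes and at most $m$ risky edges. As $N\to\infty$, uniformly in $0\le m\le N$,*
$$\sigma(N,m)=\Theta(N^{3/2}+mN).$$
*If $m/\sqrt N\to\infty$ and $m/N\to0$, then $\sigma(N,m)=(1+o(1))\,mN$. Both statements remain true when only (1) with symmetric $C$ is considered, or only (2) with $C=C^{\hat\pi}$.*

*Proof.* For feasible $P$, all values of $P'$ in Theorem IV.1 are feasible and $\mathbb E[J(P')]=J(P)$. Some value therefore has $J(P')\le J(P)$, which gives the upper bound. The lower bounds follow from Theorem III.2 and from Proposition IV.1, applied with $\min(m,\lfloor N/4\rfloor)$ risky edges. ∎

In particular, the edge count in Theorem IV.1 is optimal up to a constant factor for $m\le N$.

## V. Conclusion and future work

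Minimizing a weighted sum of MFPTs never requires more than $2N^{3/2}+mN$ edges, and the Kemeny constant with a prescribed stationary distribution already requires this order. On a fixed graph, the bound comes from a single avoidable pattern, the rectangle.

The instances of Theorem III.2 are directed and have very uneven stationary distributions. They concern exact optimality, and sparser chains may come very close to the optimal value. We do not know whether $O(N)$ edges suffice for the Kemeny constant when the graph is undirected or when $\hat\pi$ is uniform. The leading constant of $\sigma(N,0)$ is also open.

## Appendix

### A. Proof of Lemma III.1

Let $K$ have $n$ vertices. For an edge $\{i,j\}$ write $x=X_{ij}$ and $y=X_{ji}$. All unlabelled sums below run over undirected edges.

Since $K$ is bipartite, $\operatorname{tr}X=\operatorname{tr}(AX^2)=0$. Also $\operatorname{tr}(AX)=n$ and $\operatorname{tr}X^2=2\sum xy$.

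The trace $\operatorname{tr}(AX^3)$ is the sum of $X_{ij}X_{jk}X_{kl}$ over closed walks $i,j,k,l,i$ in $K$. As there are no $4$-cycles, such a walk has $i=k$ or $j=l$. Each of these cases contributes $\operatorname{tr}X^2$, because the row and column sums of $X$ equal one. Their intersection contributes $\sum xy(x+y)$. Thus
$$\operatorname{tr}(AX^3)=2\operatorname{tr}X^2-\sum xy(x+y).$$
Expanding $Y_\epsilon=X+\epsilon X^2+\epsilon^2X^3+\cdots$ and writing $a=1/d$, we get, uniformly in $X$,
$$f^K_\epsilon(X)=-n+\epsilon^2\psi(X)+O(\epsilon^3),\qquad \psi(X)=\sum xy(x+y-4a).$$

It remains to show that $A/d$ is the unique minimizer of $\psi$. Two applications of the AM–GM inequality give
$$xy(x+y-4a)+a^2(x+y)=(x+y)(xy+a^2)-4axy\ge0,$$
with equality exactly at $(0,0)$ and $(a,a)$. Summing over the edges gives $\psi(X)\ge-a^2n$, with equality exactly when every pair $(x,y)$ is $(0,0)$ or $(a,a)$. Each row has $d$ entries summing to one, so equality holds exactly for $X=A/d$. ∎

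### B. Proof of Lemma III.2

*Step 1: wires.* Fix a small $\delta>0$. For each $\Phi_{ji}\ne0$, create a *wire* from $j$ to $i$ of weight $\Phi_{ji}$. For each $W_{ij}\ne0$, create a further wire from $j$ to $i$ of weight $\delta\operatorname{sign}W_{ij}$, called a *probe*.

Add two sites $\omega,\omega'$ that carry only loops in $H$, and number the sites $1,\dots,\nu$, where $\nu=n+2$. Add a wire from each old site to $\omega$ that cancels its total outgoing weight. Add a wire from $\omega'$ to each old site that cancels its total incoming weight. Finally, add a wire from $\omega'$ to $\omega$ whose weight is the sum of the original wire weights. Wires of weight zero are omitted.

The resulting matrix $\Phi_\delta$ of total wire weights has zero row and column sums. The additional wires multiply the total absolute weight by at most four, so this total is below $1/(2(\nu-1))$ for small $\delta$.

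Write $T=T_{\Phi_\delta}(X)$. No wire leaves $\omega$ or enters $\omega'$, so on the old sites $T\to T_\Phi(X)$ uniformly as $\delta\to0$. Extend $W$ by zeros, and fix $\delta$ so small that $\langle W,T\rangle$ forces $E_0$.

*Step 2: the chain.* Take a hub $h$ and nodes $a_i,b_i,\ell_i,r_i,\bar a_i$ for each site. The *free* transitions are $a_i\to b_j$ for the edges $(i,j)$ of $H$, with probabilities $X_{ij}$. The *fixed* transitions are as follows.

- From $\ell_i$, go to $a_i$ with probability $1/i$, and otherwise to $\ell_{i-1}$.
- From $r_i$, go to $a_i$ with probability $1/(\nu-i+1)$, and otherwise to $r_{i+1}$.
- From $\bar a_i$, go to $\ell_{i-1}$ with probability $(i-1)/(\nu-1)$, and otherwise to $r_{i+1}$.
- From $b_j$, go to $h$ with probability $1/2$. For each wire from $j$ to $i$ of weight $\phi$, go to $a_i$ with probability $\phi$ if $\phi>0$, and to $\bar a_i$ with probability $(\nu-1)|\phi|$ if $\phi<0$. With the remaining probability, go to $\ell_\nu$.
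- From $h$, go to $\ell_\nu$ with probability $\eta$, and otherwise stay at $h$.

Thus $\ell_\nu$ leads to a uniformly random $a_k$, and $\bar a_i$ leads to a uniformly random $a_k$ with $k\ne i$.

Route the transition of the probe for $W_{ij}$ through a new node $z$. The walker stays at $z$ with probability $\lambda_z/(1+\lambda_z)$, where $\lambda_z=\lambda|W_{ij}|$.

Discard transitions of probability zero and nodes that cannot be reached from $h$. Then subdivide every fixed transition, including the self-transitions, by a new node, called a *marker*. This gives a simple graph with $O(n+\|\Phi\|_0+\|W\|_0)$ nodes. Extra markers in series on $h\to\ell_\nu$ bring the number of nodes to $N$. Call the resulting chain $P_X$. It is irreducible for every $X\in\mathcal B(H)$.

From $b_j$, the probability that $a_k$ is the first node visited in $\{h,a_1,\dots,a_\nu\}$ equals $(\Phi_\delta)_{jk}$ plus a term that does not depend on $k$. These probabilities sum to $1/2$, so they form the matrix
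$$\Psi=\Phi_\delta+\frac{\bar1\bar1^\top}{2\nu}.$$
The chain observed only on the nodes $a_i$ therefore has the doubly stochastic transition matrix $X(\Phi_\delta+\bar1\bar1^\top/\nu)$. Hence all $a_i$ and $b_j$ have the same stationary mass. The other masses are determined from this one by the fixed transitions, so $\hat\pi=\pi(P_X)$ does not depend on $X$.

Conversely, let $P$ be a chain on this graph with $\pi(P)=\hat\pi$. An edge from $x$ into a marker $v$ must have probability $\hat\pi_v/\hat\pi_x$, which determines all fixed transitions. The free block must be doubly stochastic, because all $a_i$ and $b_j$ have equal mass. So the feasible set of (2) is exactly $\{P_X:X\in\mathcal B(H)\}$.

*Step 3: the Kemeny constant.* For $y\ne h$, let $G_y$ be the expected number of visits to $y$ before hitting $h$, starting from $y$ and counting time zero. We use two standard facts. The Kemeny constant equals $\sum_y\pi_yM_{hy}$ [14], and $G_y=\pi_y(M_{hy}+M_{yh})$ [15, Ch. 2]. Together they give
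$$S(P_X,C^{\hat\pi})=1+\sum_{y\ne h}G_y-\sum_{y\ne h}\hat\pi_yM_{yh}.\tag{6}$$
Neither $G_y$ nor $M_{yh}$ depends on $\eta$. As $\eta\to0$, the stationary mass concentrates equally on $h$ and the marker of its self-transition. The last sum in (6) therefore tends to $1/2$, uniformly in $X$.

Starting from $a_i$, the expected number of visits to $b_j$ before $h$ is $T_\Psi(X)_{ij}$. Since $X$ is doubly stochastic and $\Phi_\delta$ has zero row and column sums, we have
$$(\Psi X)^k=(\Phi_\delta X)^k+2^{-k}\,\bar1\bar1^\top/\nu\qquad(k\ge1).$$
Hence $T_\Psi(X)=T+\bar1\bar1^\top/\nu$. The same properties give $\bar1^\top T=\bar1^\top$.

Let $z$ be the node of the probe for $W_{ij}$. After the walker leaves $z$ along the probe, let $\rho_z$ be the expected number of times it re-enters the probe before hitting $h$. Then
$$\rho_z=\begin{cases}\delta\,(T_{ij}+1/\nu), & W_{ij}>0,\\[2pt] \delta\sum_{k\ne i}(T_{kj}+1/\nu)=\delta\,(2-1/\nu-T_{ij}), & W_{ij}<0.\end{cases}$$
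We have $G_z=(1+\lambda_z)(1+\rho_z)$, and the marker $z'$ of the self-transition at $z$ has $G_{z'}=1+\lambda_z(1+\rho_z)$. No other $G_y$ depends on $\lambda$. Consequently, uniformly in $X$,
$$\frac1{2\lambda\delta}\sum_{y\ne h}G_y=\langle W,T\rangle+\text{const}+O(1/\lambda).$$
Choose $\lambda$ large and then $\eta$ small. By (6), the function $X\mapsto S(P_X,C^{\hat\pi})$ forces $E_0$. This proves the claim for (2).

*Step 4: removing the constraint.* Let $P$ be any irreducible chain on the graph, with stationary distribution $\pi$. A marker $v$ has a unique successor $v^+$, so $M_{vv^+}+M_{v^+v}=1/\pi_v$.

The mass of each $a_i$ is the total mass of the markers preceding it. The mass of every other node that is not a marker is the total mass of the markers following it. So the marker masses determine $\pi$, and $\sum_vk_v\pi_v=1$ for constants $k_v\ge1$ that depend only on the graph. Here and below, $v$ ranges over the markers.

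Choose a symmetric $C'\ge0$ with $S(P,C')=\sum_vk_v\hat\pi_v^2/\pi_v$. By the Cauchy–Schwarz inequality, $S(P,C')\ge1$, with equality exactly when $\pi=\hat\pi$.

Let $P_\mu$ minimize (1) for $C=C^{\hat\pi}+\mu C'$, and let $S^*$ be the optimal value of (2) with weights $C^{\hat\pi}$. Then
$$S(P_\mu,C^{\hat\pi})+\mu\big(S(P_\mu,C')-1\big)\le S^*.$$
By Remark II.1, every limit point of such minimizers as $\mu\to\infty$ is irreducible. By the last inequality, it minimizes (2), and so it is positive on the required edges. For large $\mu$, the same therefore holds for every minimizer $P_\mu$. ∎

### C. Proof of Lemma III.3

Let $\chi_p$ and $\chi_q$ be nontrivial additive characters of $\mathbb F_p$ and $\mathbb F_q$. They take the values $\pm1$. Over either field, the *point* $(x,y)$ is incident with the *line* $(s,t)$ if $y+t=sx$. Two distinct points lie on at most one line, so the incidence graph has no $4$-cycles.

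Let $K_2$ be the incidence graph over $\mathbb F_q$, and let $B$ be its point-line matrix. Let $K_1$ be the following double cover of the incidence graph over $\mathbb F_p$. For signs $\alpha,\beta\in\{\pm1\}$, the vertices $(x,y,\alpha)$ and $(s,t,\beta)$ are adjacent if $y+t=sx$ and $\alpha\beta=\chi_p(tx)$. A $4$-cycle in the cover would project to a $4$-cycle, so there is none. Both graphs have the stated sizes and degrees.

Define the $q\times q$ matrix
$$\Sigma_{(x,y),(s,t)}=\chi_p(tx)\,\mathbf 1(y+t=sx)=\tfrac12\sum_{\alpha,\beta}\alpha\beta\,(A_1)_{(x,y,\alpha),(s,t,\beta)} .$$
Thus $\Sigma=D_1(A_1/p)D_2$, where $D_1$ and $D_2$ have $O(q)$ nonzero entries.

If $x\ne x'$, the unique line $(s,t)$ through $(x,y)$ and $(x',y')$ satisfies $xy'+x'y=t(x+x')$, because the characteristic is two. The corresponding entry of $\Sigma\Sigma^\top$ is therefore $\chi_p(xy'+x'y)$. If $x=x'$, that entry is $p\,\mathbf 1(y=y')$. Let $\Xi$ be the $q\times p$ matrix with $\Xi_{(x,y),u}=\chi_p(xy)\mathbf 1(x=u)$. Then
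$$\Omega':=\big[\chi_p(xy'+x'y)\big]=\Sigma\Sigma^\top+\Xi\Xi^\top-pI=\Theta\,\big(I\oplus I\oplus(-pI)\big)\,\Theta^\top,$$
where
$$\Theta=[\Sigma\ \ \Xi\ \ I]=[D_1\ \ \Xi\ \ I]\,\big((A_1/p)\oplus I\oplus I\big)\,(D_2\oplus I\oplus I).$$

Both $\Omega'$ and $\Omega=[\chi_q(uv)]_{u,v\in\mathbb F_q}$ are character tables of the elementary abelian group of order $q$. They therefore agree up to row and column permutations. So $\Omega$ is a product of $O(1)$ matrices of dimensions $O(q)$, each of which either has $O(q)$ nonzero entries or has the form $(A_1/p)\oplus I$.

Orthogonality of characters gives
$$B_{(x,y),(s,t)}=\frac1q\sum_{z\in\mathbb F_q}\Omega_{y,z}\,\Omega_{zx,s}\,\Omega_{z,t}.$$
In matrix form,
$$B=q^{-1}(I\otimes\Omega)\,R\,(\Omega\otimes I)(I\otimes\Omega),$$
where row $(x,z)$ of $R$ has a single one, in column $(zx,z)$.

Up to permutations, each Kronecker factor is a direct sum of $q$ copies of $\Omega$, and $A_2$ is $B\oplus B$ because $B$ is symmetric. Substitute the factorization of $\Omega$, and insert identity factors where needed to make the two types of factor alternate. This gives (4). ∎

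### D. Proof of Theorem III.2

Take $p,q$ and the factorization (4) from Lemma III.3. Let $H$ be the disjoint union of the following parts, where a *plain* site carries only a loop:

- a copy of $K_2$, on a site set $U_0$;
- for $1\le t\le k$, a set $U_t$ indexing $L_t$, with a copy of $K_1$ for each block $A_1/p$ and a plain site for each block $(1)$;
- a set $U_{k+1}$ of plain sites indexed by the vertices of $K_2$;
- two sets $U_-$ and $U_+$ of plain sites, each indexed by the vertices of $K_1$.

There are $n=O(q^2)$ sites. A matrix $X\in\mathcal B(H)$ consists of an arbitrary $X_0\in\mathcal B(K_2)$, an arbitrary $X_b\in\mathcal B(K_1)$ for each copy $b$ of $K_1$, and ones at the plain sites.

Let $\Phi=\Phi_0+\kappa\Phi_1$. The matrix $\Phi_0$ is diagonal, with entries $\epsilon_2$ on $U_0$, $\epsilon_1$ on the copies of $K_1$, and zero elsewhere. The matrix $\Phi_1$ has the block $\Lambda_t$ from $U_t$ to $U_{t+1}$ for $0\le t\le k$. It also has an identity block from $U_-$ to each copy of $K_1$, and from each copy to $U_+$. Then $\|\Phi\|_0=O(q^2)$.

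The matrix $Y=T_{\Phi_0}(X)$ is block diagonal, with blocks $Y_{\epsilon_2}(X_0)$, $Y_{\epsilon_1}(X_b)$ and $(1)$. Moreover,
$$T_\Phi(X)=Y+\kappa Y\Phi_1Y+\kappa^2Y\Phi_1Y\Phi_1Y+\cdots .$$
Write $Y^{(t)}$ for the restriction of $Y$ to $U_t$, and put
$$\tilde A=\Lambda_0Y^{(1)}\Lambda_1\cdots Y^{(k)}\Lambda_k .$$
This matrix does not depend on $X_0$. Three blocks of $T_\Phi(X)$, and the values we assign to $W$ on them, are as follows. Elsewhere $W$ is zero.

| Block | $T_\Phi(X)$ | $W$ |
|---|---|---|
| $U_0\times U_0$ | $Y_{\epsilon_2}(X_0)$ | $\zeta(2-2/q)\,\epsilon_2I$ |
| $U_0\times U_{k+1}$ | $\kappa^{k+1}Y_{\epsilon_2}(X_0)\tilde A$ | $-\zeta\kappa^{-k-1}I$ |
| $U_-\times U_+$ | $\kappa^2\sum_bY_{\epsilon_1}(X_b)+O(\kappa^3)$ | $\kappa^{-2}\big((2-2/p)\,\epsilon_1I-A_1\big)$ |

Since $K_1$ has $4q$ vertices, $\|W\|_0=O(q^2)$. Uniformly in $X$, we have $\langle W,T_\Phi(X)\rangle=F(X)+O(\kappa)$, where
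$$F(X)=\sum_bf^{K_1}_{\epsilon_1}(X_b)+\zeta\,g(X_0,\tilde A),$$
$$g(X_0,Z)=\operatorname{tr}\!\big[\big((2-2/q)\,\epsilon_2I-Z\big)Y_{\epsilon_2}(X_0)\big].$$
Let $E_0$ be the set of the $2q^3$ directed edges of $K_2$. We choose the positive parameters in the following order, taking $\epsilon_2,\epsilon_1,\kappa$ small enough that also $\sum_{i,j}|\Phi_{ij}|\le1/(20n)$.

1. By Lemma III.1, choose $\epsilon_2$ so that $g(\cdot,A_2)=f^{K_2}_{\epsilon_2}$ forces $E_0$. Then $g(\cdot,Z)$ forces $E_0$ for all $Z$ in an open neighborhood $\mathcal N$ of $A_2$.
2. If each $X_b$ minimizes $f^{K_1}_{\epsilon_1}$, then $Y^{(t)}\to L_t$ as $\epsilon_1\to0$, again by Lemma III.1. By (4), we can choose $\epsilon_1$ so that $\tilde A\in\mathcal N$ for all such choices of the $X_b$.
3. As $\zeta\to0$, the blocks $X_b$ of any minimizer of $F$ approach the set of minimizers of $f^{K_1}_{\epsilon_1}$. Choose $\zeta$ so that $\tilde A\in\mathcal N$ at every minimizer of $F$. At such a minimizer, $X_0$ minimizes $g(\cdot,\tilde A)$. Hence $F$ forces $E_0$.
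4. Choose $\kappa$ so that $\langle W,T_\Phi(X)\rangle$ forces $E_0$.

By Lemma III.2, there is an absolute constant $c_1$ such that both claims hold with $2q^3$ edges whenever $N\ge c_1q^2$. Given a large $N$, take the largest power $q$ of $4$ that satisfies this inequality. Then $q^2>N/(16c_1)$, which completes the proof. ∎

### E. Proof of Proposition IV.1

Take a hub $h$, nodes $a_s,b_s$ for $1\le s\le m$, and $n=N-2m-1$ further nodes, called *leaves*. The safe edges are $h\to a_s$, $a_s\to b_s$, $b_s\to j$ and $j\to h$, for all $s$ and all leaves $j$. The risky edges are $h\to b_s$. Write $X_{sj}=P_{b_sj}$, and let $\mathcal E_s$ be the realization in which only $h\to b_s$ is accessible.

In a given realization, let $w_s$ be the probability that an excursion from $h$ visits $b_s$, and let $\tau\in[3,4]$ be the mean length of an excursion. Leaf $j$ is visited with probability $p_j=(wX)_j$, so $M_{jj}=\tau/p_j$. Note that $\sum_j1/p_j\ge n^2$, with equality exactly when $p$ is uniform.

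*Problem (1).* Let $C_{hj}=C_{jh}=1$ for every leaf $j$, and let all other weights be zero. Then
$$J(P)=\mathbb E_{\mathcal E}\Big[\tau\sum_j1/p_j\Big].$$
If all risky edges fail, then $\tau=4$. So $J\ge n^2(3+2^{-m})$, and this value is approached by taking $X$ uniform, $P_{ha_s}\to0$ and $P_{hb_s}\to1/m$.

Along any minimizing sequence, therefore, $\tau\to3$ and $p$ tends to the uniform distribution in each realization $\mathcal E_s$. The first limit gives $w_s\to1$. The second then shows that row $s$ of $X$ tends to the uniform distribution. So all $mn$ entries of $X$ are eventually positive.

*Problem (2).* Let $\hat\pi$ be the stationary distribution of the walk that chooses outgoing edges uniformly. The constraint $\pi(P)=\hat\pi$ says exactly that $P_{ha_s}=P_{hb_s}=1/(2m)$ for all $s$ and that all column sums of $X$ equal $m/n$. The feasible set is compact, and $w$ and $\tau$ depend only on $\mathcal E$.

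MFPTs into nodes other than leaves do not depend on $X$. For a leaf $j$,
$$M_{ij}=c_i+(1-\theta_{ij})\,\tau/p_j ,$$
where $c_i$ does not depend on $X$. Here $\theta_{ij}=X_{sj}$ if $i\in\{a_s,b_s\}$, and $\theta_{ij}=0$ otherwise.

By the constraint on the column sums, $\sum_i\hat\pi_i\theta_{ij}$ is a constant smaller than one, the same for all $j$ and all feasible $X$. All leaves have equal mass under $\hat\pi$. So with $C=C^{\hat\pi}$, the objective $J$ is an increasing affine function of $\mathbb E_{\mathcal E}[\tau\sum_j1/p_j]$.

The uniform $X$ is therefore optimal, and every minimizer makes $p$ uniform in every realization. In $\mathcal E_s$ we have
$$p_j=\frac{m/n+X_{sj}}{m+1},$$
so $X_{sj}=1/n$ for all $s$ and $j$. The minimizer is unique and uses all $mn$ edges into the leaves. By compactness, the edge requirement is at least $mn$. ∎
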